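# NEARLY SHARP PATH LENGTH BOUNDS FOR SOLVING LIPSCHITZ VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternated inertia was introduced to keep iterates from fluctuating. We ask how much fluctuation is unavoidable, measured by the length of the path through all points at which the mapping is evaluated. Suppose that the mapping is $L$-Lipschitz on an infinite-dimensional Hilbert space, a solution lies within distance $R$ of the starting point, $L$ and $R$ are known, and residual $LR/K$ is required. For monotone mappings, the least worst-case expected length is of order $R\sqrt{\log K}$. Up to logarithmic factors, it is $RK^{1/5}$ for unconstrained pseudomonotone gradient problems with function values available, and $RK$ for pseudomonotone mappings. The alternated inertial subgradient extragradient method attains the last bound. The lower bounds hold for all randomized methods, however many evaluations they use. Only the $K^{1/5}$ upper bound uses randomization.

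2020 *Mathematics Subject Classification.* 47H05, 47J20, 47J25, 90C60.

*Key words and phrases.* Variational inequality, pseudomonotone mapping, alternated inertia, path length, lower bound.

## 1. Introduction

Consider a real Hilbert space $\mathcal H$, a nonempty closed convex set $C\subset\mathcal H$ and a mapping $A:\mathcal H\to\mathcal H$. The variational inequality asks for $x^*\in C$ with $\langle Ax^*,x-x^*\rangle\ge0$ for all $x\in C$. Its solutions form the set $VI(C,A)$. A standard solver is the subgradient extragradient method of Censor, Gibali and Reich [6], which is often combined with the inertial extrapolation of Alvarez and Attouch [1]. Mu and Peng [14] observed that inertial iterates can swing around the solution, and they proposed to extrapolate only at every second step. Zhou, Tan and Cho [18] carried this idea over to pseudomonotone variational inequalities. Their even iterates are eventually Fejér monotone, and the whole sequence converges weakly.

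Fejér monotonicity controls only the distance to the solutions. A Fejér monotone sequence may still circle a solution many times. A direct measure of fluctuation is the total distance travelled, which is also the adjustment cost when evaluating $A$ means implementing a price vector or a traffic pattern. How far must a method travel, and does alternated inertia come close to the minimum?

Path length has been studied for particular dynamics. Bounded steepest descent curves of quasiconvex functions on $\mathbb R^d$ have finite length [7, 13]. Gupta, Balakrishnan and Ramdas [9] bounded the length of gradient descent and gradient flow for several function classes. For quadratics with condition number $\kappa$, they obtained the order $\min\{\sqrt d,\sqrt{\log\kappa}\}$. In nested convex body chasing, where whole convex sets are revealed to the algorithm, the optimal competitive ratio lies between the orders $\sqrt d$ and $\sqrt{d\log d}$ [4, 8]. To our knowledge, the least length achievable by an arbitrary method, as a function of the accuracy, has not been determined for variational inequalities.

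We prove the following bounds, up to absolute constants, for an $L$-Lipschitz mapping in infinite dimension. Length is measured in units of a known bound $R$ on the initial distance to a solution, the target residual is $LR/K$, and $K$ is large.

| Class | Every method | Some method |
|---|---|---|
| monotone | $\sqrt{\log K}$ | $\sqrt{\log K}$ |
| pseudomonotone $A=\nabla f$, $C=\mathcal H$ | $K^{1/5}(\log K)^{-2/5}$ | $K^{1/5}\sqrt{\log K}$ |
| pseudomonotone | $K/\log K$ | $K$ |

The last upper bound is attained by the constant-stepsize method of [18]. That method is therefore optimal, up to one logarithm, on the class for which it was designed. On monotone problems its length is still of order $K$, whereas an anchored inertial method needs only $\sqrt{\log K}$. The middle upper bound comes from a new method that uses values of $f$. It alternates descent with projection of a distant random anchor onto the current sublevel set. We also determine the dependence on a finite dimension, up to logarithmic factors. Theorem 4.5 collects these results.

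## 2. Preliminaries

We write $P_C$ for the metric projection and $N_C$ for the normal cone. The mapping $A$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$. It is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$, or equivalently if
$$\langle Ay,x-y\rangle>0\ \Longrightarrow\ \langle Ax,y-x\rangle<0.\tag{2.1}$$

After a translation, the starting point is $0\in C$. Replacing $A$ by $A(R\,\cdot)/(LR)$ and $C$ by $C/R$, we may take $L=R=1$. Throughout, $K\ge4$, $\varepsilon=1/K$, and the residual is
$$r(x)=\|x-P_C(x-Ax)\|.$$
We consider three classes of problems.

**(P)** $A$ is pseudomonotone and $1$-Lipschitz on $\mathcal H$, and some $x^*\in VI(C,A)$ has $\|x^*\|\le1$.

**(M)** Condition (P) holds and $A$ is monotone.

**(G)** Condition (P) holds, $C=\mathcal H$, and $A=\nabla f$.

**Definition 2.1.** A *method* knows $C$ and $K$ and visits points $q_0=0,q_1,\dots,q_N\in\mathcal H$. At $q_n$ it receives $Aq_n$, and in class (G) also $f(q_n)$. Its decisions depend measurably on the answers received and on a random seed. On each problem of the class, it must almost surely stop at a point with $r(q_N)\le\varepsilon$. Its *length* is $\sum_{n<N}\|q_{n+1}-q_n\|$.

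For $X\in\{M,G,P\}$, let $\ell_X(K,d)$ be the infimum, over all methods, of the worst-case expected length on class (X) when $\dim\mathcal H=d$.

Thus trial points count toward the length, and no bound is imposed on $N$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

Under (P), if $y\in C$ and $v\in Ay+N_C(y)$, then
$$r(y)\le\|v\|,\qquad\langle v,y-x^*\rangle\ge0.\tag{2.2}$$
The first inequality follows from $y=P_C(y+v-Ay)$, and the second from pseudomonotonicity. Also, for $\lambda>0$,
$$y=P_C(w-\lambda Aw)\ \Longrightarrow\ \lambda^{-1}(w-y)-Aw+Ay\in Ay+N_C(y).\tag{2.3}$$

Under (G), put $S(c)=\{f\le c\}$ and $f^*=f(x^*)$. Where $\nabla f(x)\ne0$, put
$$\nu(x)=\frac{\nabla f(x)}{\|\nabla f(x)\|},\qquad h(x)=\langle\nu(x),x-x^*\rangle.$$
We freely use the estimate $|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\frac12\|y-x\|^2$. The next lemma uses standard arguments from quasiconvex minimization; compare [11].

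**Lemma 2.2.** *Assume (G). Then $f^*=\min f$, every $S(c)$ is convex, and $f(y)\le f(x)$ implies $\langle\nabla f(x),y-x\rangle\le0$. If $\|\nabla f(x)\|>\varepsilon$ and $x^+=x-\varepsilon\nu(x)$, then*
$$h(x)\ge\sqrt{2(f(x)-f^*)}\ge\|\nabla f(x)\|,$$
$$f(x^+)\le f(x)-\varepsilon^2/2,\qquad\|x^+-x^*\|^2\le\|x-x^*\|^2-\varepsilon h(x).$$

*Proof.* By integration along a segment, $\langle\nabla f(x),y-x\rangle\ge0$ implies $f(y)\ge f(x)$. Hence $x^*$ is a minimizer, and an interior maximum of $f$ on a segment cannot exceed the values at the endpoints. This gives the first assertions.

The ball about $x^*$ of radius $\sqrt{2(f(x)-f^*)}$ lies in $S(f(x))$, hence in $\{y:\langle\nu(x),y-x\rangle\le0\}$. Moreover, $f^*\le f(x-\nabla f(x))\le f(x)-\frac12\|\nabla f(x)\|^2$. These two facts give the bounds on $h(x)$. The last two inequalities follow by expansion, using $h(x)\ge\|\nabla f(x)\|>\varepsilon$. □

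**Lemma 2.3** ([4]). *For $2\le d<\infty$ there is an online rule with the following property. Given convex bodies $B_1\supset B_2\supset\cdots$ in Euclidean $\mathbb R^d$ one at a time, it selects $x_n\in B_n$, starting from $x_0=0$, so that for every $N$,*
$$\sum_{n<N}\|x_{n+1}-x_n\|=O\big(\sqrt{d\log d}\big)\operatorname{dist}(0,B_N).$$

## 3. Methods with short paths

We give one algorithm for each class and one for finite dimension.

**Algorithm 3.1** (class (P)). Fix $\lambda\in(0,1)$ and $0\le\alpha<(1-\lambda)/2$. Set $x_0=0$ and $n=0$.

**Step 1.** Put $w_n=x_n$ for even $n$, and $w_n=x_n+\alpha(x_n-x_{n-1})$ for odd $n$.

**Step 2.** Visit $w_n$ and then $y_n=P_C(w_n-\lambda Aw_n)$. Stop if $r(y_n)\le\varepsilon$.

**Step 3.** Put $x_{n+1}=P_{T_n}(w_n-\lambda Ay_n)$, where $T_n=\{x:\langle w_n-\lambda Aw_n-y_n,x-y_n\rangle\le0\}$. Increase $n$ and return to Step 1.

**Algorithm 3.2** (class (M)). Fix $N\ge2$ and set $x_{-1}=x_0=0$.

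**Step 1.** For $n=0,\dots,N-1$, visit $w_n=2x_n-x_{n-1}$ and put
$$x_{n+1}=P_C\Big(\frac{n+2}{n+4}\Big(x_n-\frac14Aw_n\Big)\Big).$$

**Step 2.** Visit $x_N$ and stop.

**Algorithm 3.3** (class (G)). Put $D=K^{1/5}$, $a=1/D$ and $\eta=a\varepsilon/12$. A *short step* is a move from $x$ to $x-\varepsilon\nu(x)$. Stop as soon as any visited point has $\|\nabla f\|\le\varepsilon$.

**Step 1.** Draw $I$ uniformly from $\{0,\dots,\lceil D/\varepsilon\rceil-1\}$. Take $I$ short steps from $0$, arriving at $\tilde z_0$. Put $b=\tilde z_0+D\nu(\tilde z_0)$, $c_0=f(\tilde z_0)$ and $n=0$. The anchor $b$ is not visited.

**Step 2.** Move to $\tilde z_n-\nabla f(\tilde z_n)$ and then take $\lceil a/\varepsilon\rceil$ short steps, arriving at $u_{n+1}$. Put $c_{n+1}=f(u_{n+1})$.

**Step 3.** Use the procedure of Lemma 3.8, with $B=D+6$, to reach a point $\tilde z_{n+1}$ within $\eta$ of $P_{S(c_{n+1})}b$. Increase $n$ and return to Step 2.

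**Algorithm 3.4** (class (P), $\mathcal H=\mathbb R^d$). Let $B_0$ be the closed ball of radius $2$ about $x_0=0$, and set $n=0$.

**Step 1.** Visit $x_n$ and then $y_n=P_C(x_n-\frac12Ax_n)$. Stop if $r(y_n)\le\varepsilon$.

**Step 2.** Put $v_n=2(x_n-y_n)-Ax_n+Ay_n$ and
$$B_{n+1}=B_n\cap\{z:\langle v_n,z-y_n\rangle\le\tfrac12\langle v_n,x_n-y_n\rangle\}.$$
Select $x_{n+1}\in B_{n+1}$ by Lemma 2.3. Increase $n$ and return to Step 1.

**Remark 3.5.** Algorithm 3.1 is the constant-stepsize form of [18, Algorithms 3.1 and 3.2]. Algorithm 3.2 is an anchored version of Malitsky's reflected gradient method [12], close to the method of Cai and Zheng [5]. Weighted velocity estimates like (3.3) below are known for related accelerated methods [2]; see also [3] for the regularized flow. Algorithm 3.4 combines Lemma 2.3 with separating half-spaces of the kind used in [16].

### 3.1. Length of Algorithm 3.1

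**Theorem 3.6.** *Under (P), Algorithm 3.1 stops and has length $O(K)$, with a constant depending only on $\lambda$ and $\alpha$. On some problem of class (M) in $\mathbb R^2$, its length is at least $\lambda K/16$.*

*Proof.* Put $d_n=\|w_n-y_n\|$ and $\pi_n=d_n^2+\|x_{n+1}-y_n\|^2$. The basic subgradient extragradient estimate [18, Lemma 3.10] is
$$\|x_{n+1}-x^*\|^2\le\|w_n-x^*\|^2-(1-\lambda)\pi_n.$$
For odd $n$ we have $w_{n+1}=x_{n+1}$. For even $n$ we have $w_{n+1}=(1+\alpha)x_{n+1}-\alpha w_n$. Since $\|x_{n+1}-w_n\|^2\le2\pi_n$, the even case gives
$$\|w_{n+1}-x^*\|^2\le\|w_n-x^*\|^2-(1+\alpha)(1-\lambda-2\alpha)\pi_n.$$
Therefore $\sum d_n^2\le(1-\lambda-2\alpha)^{-1}$.

By (2.2) and (2.3), $d_n>\lambda\varepsilon/2$ at each iteration that does not stop. Thus the algorithm stops, and $\sum d_n=O(K)$. Since $y_n=P_{T_n}(w_n-\lambda Aw_n)$, we have $\|x_{n+1}-y_n\|\le\lambda d_n$, and hence $\|w_{n+1}-y_n\|\le2d_n$. The length is at most $3\sum d_n$.

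For the second assertion, take $C=\mathbb R^2=\mathbb C$ and $Ax=i\omega(x-1)$ with $\omega=2\varepsilon$. Each iteration multiplies $w_n-1$ by $1-\rho(i\lambda\omega+\lambda^2\omega^2)$, where $\rho\in\{1,1+\alpha\}$. This factor has modulus at least $1-2\omega^2$. For $n<1/(4\omega^2)$ it follows that $|y_n-1|\ge|w_n-1|>1/2$. Hence $r(y_n)>\varepsilon$ and $d_n\ge\lambda\varepsilon$ for at least $K^2/16$ indices. □

### 3.2. Length of Algorithm 3.2

**Theorem 3.7.** *Under (M), Algorithm 3.2 has $r(x_N)=O(1/N)$ and length $O(\sqrt{\log N})$. It therefore reaches residual $\varepsilon$ with length $O(\sqrt{\log K})$, using $O(K)$ evaluations and projections.*

*Proof.* For $n\ge1$ put
$$\Delta_n=x_n-x_{n-1},\quad e_n=\tfrac14(Ax_n-Aw_{n-1}),\quad v_n=\Delta_n-e_n,\quad\beta_n=\frac2{n+1}.$$
The projection step gives
$$-4(v_n+\beta_nx_n)\in Ax_n+N_C(x_n).\tag{3.1}$$
Monotonicity of $A+N_C$ yields
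$$2\langle v_{n+1}-v_n,\Delta_{n+1}\rangle\le(\beta_n-\beta_{n+1})(\|x_{n+1}\|^2-\|x_n\|^2)-(\beta_n+\beta_{n+1})\|\Delta_{n+1}\|^2.\tag{3.2}$$
The left side equals
$$\|v_{n+1}\|^2-\|v_n\|^2+\|\Delta_{n+1}-v_n\|^2-\|e_{n+1}\|^2.$$
Since $x_{n+1}-w_n=(\Delta_{n+1}-v_n)-e_n$, Lipschitz continuity gives
$$8\|e_{n+1}\|^2\le\|\Delta_{n+1}-v_n\|^2+\|e_n\|^2.$$
With $E_n=\|v_n\|^2+\|e_n\|^2$, the left side of (3.2) is therefore at least $E_{n+1}-E_n+6\|e_{n+1}\|^2$.

Put $W_n=(n+1)(n+2)E_n$ and multiply (3.2) by $(n+1)(n+2)$. This gives
$$\begin{aligned}W_{n+1}-W_n&-2(n+2)E_{n+1}+6(n+1)(n+2)\|e_{n+1}\|^2\\&+(4n+6)\|\Delta_{n+1}\|^2\le2(\|x_{n+1}\|^2-\|x_n\|^2).\end{aligned}$$
Using $2E_{n+1}\le3\|\Delta_{n+1}\|^2+8\|e_{n+1}\|^2$ and summing, we obtain
$$W_n+\sum_{i=1}^{n-1}i\|\Delta_{i+1}\|^2\le W_1+2\|x_n\|^2.\tag{3.3}$$

Comparing $x_1=P_C(-\frac18A0)$ with $x^*=P_C(x^*-\frac18Ax^*)$ shows that $\|x_1\|\le17/8$. Hence $W_1=O(1)$. By (2.2) and (3.1),
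$$2\langle x_n,x_n-x^*\rangle\le\sqrt{W_n}\,\|x_n-x^*\|.$$
Also $\langle x_n,x_n-x^*\rangle\ge(\|x_n\|-2)\|x_n-x^*\|$. Together with (3.3), these inequalities give
$$2(\|x_n\|-2)\le\sqrt{W_1}+\sqrt2\,\|x_n\|.$$
So $\|x_n\|=O(1)$, and the right side of (3.3) is $O(1)$.

Now (2.2) and (3.1) give $r(x_N)=O(1/N)$. The length is at most $3\sum_{n\le N}\|\Delta_n\|$, which is $O(\sqrt{\log N})$ by (3.3) and the Cauchy–Schwarz inequality. □

### 3.3. Length of Algorithm 3.3

We first show that a method which has reached a sublevel set can travel cheaply to the projection of any given point onto that set.

**Lemma 3.8.** *Assume (G). Let $u,b\in\mathcal H$, $B\ge\max\{1,\|u-b\|\}$ and $0<\eta\le\varepsilon/4$. Put $c=f(u)$, $S=S(c)$ and $z=P_Sb$. There is a finite deterministic procedure that starts at $u$ and either visits a point with $\|\nabla f\|\le\varepsilon$ or ends within $\eta$ of $z$. Its length is*
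$$O\big(\|u-z\|\sqrt{\log(B/\eta)}+\eta\big).$$

*Proof.* Put $\theta=\varepsilon/(12B)$ and $M=\lceil\theta^{-1}\log(2B/\eta)\rceil$. Then $\log M=O(\log(B/\eta))$.

*An ideal path.* Let $v_0=u$ and $v_{m+1}=P_S((1-\theta)v_m+\theta b)$. The iteration map is a $(1-\theta)$-contraction fixing $z$. Since $\|u-z\|\le B$, we get $\|v_M-z\|\le\eta/2$.

For $g(v)=\frac{\theta}{2(1-\theta)}\|v-b\|^2$, the projection inequality and convexity give
$$g(v_{m+1})-g(v)\le\langle v_m-v_{m+1},v_{m+1}-v\rangle\qquad(v\in S).$$
Write $d_m=\|v_{m+1}-v_m\|$. Taking $v=v_m$ gives $g(v_m)-g(v_{m+1})\ge d_m^2$. Hence $\|v_m-b\|\le B$ and $g(v_{m+1})-g(z)\ge\sum_{i>m}d_i^2$. Taking $v=z$ now gives
$$d_m^2+2\sum_{i>m}d_i^2\le\|v_m-z\|^2-\|v_{m+1}-z\|^2.$$
Therefore $\sum_m(2m+1)d_m^2\le\|u-z\|^2$, and
$$\sum_{m<M}d_m\le\|u-z\|\sqrt{1+\log M}.\tag{3.4}$$

*Computing a nearby projection.* Let $q=P_Sp$. Suppose that $s=\|p-q\|$ and $t=\|y-q\|$ are at most $\varepsilon/6$, and that $\|\nabla f(y)\|>\varepsilon$. Put
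$$H(y)=\{x:f(y)+\langle\nabla f(y),x-y\rangle\le c\}.$$
We claim that
$$\|P_{H(y)}p-q\|\le t/2.\tag{3.5}$$
If $s=0$, then $p=q$ is within $t^2/(2\varepsilon)$ of $H(y)$, which suffices. If $s>0$, then $f(q)=c$ and $\nabla f(q)\ne0$, so $p=q+s\nu(q)$. Some point $q'$ of the boundary of $H(y)$ is within $t^2/(2\varepsilon)$ of $q$. We have $P_{H(y)}(q'+s\nu(y))=q'$ and $\|\nu(q)-\nu(y)\|\le2t/\varepsilon$. Thus
$$\|P_{H(y)}p-q\|\le2\|q-q'\|+2st/\varepsilon\le t(t+2s)/\varepsilon\le t/2.$$

*The procedure.* Put $\zeta=\eta/(6M^2)$ and $\tilde v_0=u$. For $m<M$, let $p=(1-\theta)\tilde v_m+\theta b$. Starting at $y=\tilde v_m$, make the move $y\mapsto P_{H(y)}p$ exactly $\lceil\log_2(\varepsilon/\zeta)\rceil$ times, and call the result $\tilde v_{m+1}$. Stop early if a gradient of norm at most $\varepsilon$ appears.

We show by induction that $\|\tilde v_m-v_m\|\le m\zeta$. Note that $M\zeta\le\varepsilon/24$. The induction hypothesis gives $\|p-v_m\|\le\varepsilon/8$. Since $v_m\in S$, the point $q=P_Sp$ satisfies
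$$\|p-q\|\le\varepsilon/8,\qquad\|\tilde v_m-q\|\le\varepsilon/6,\qquad\|q-v_{m+1}\|\le m\zeta.$$
By (3.5), each move at least halves the distance to $q$. So $\|\tilde v_{m+1}-q\|\le\zeta$, which completes the induction.

The moves from $\tilde v_m$ to $\tilde v_{m+1}$ have total length at most $3\|\tilde v_m-q\|\le3d_m+6M\zeta$. Summing and using (3.4) proves the length bound. Finally, $\|\tilde v_M-z\|\le M\zeta+\eta/2\le\eta$. □

**Theorem 3.9.** *Under (G), Algorithm 3.3 always stops, and its expected length is $O(K^{1/5}\sqrt{\log K})$.*

*Proof.* Step 1 has length at most $D$. If the algorithm stops there, put $Q=0$. Otherwise put
$$Q=\|b-x^*\|^2-D^2=\|\tilde z_0-x^*\|^2+2Dh(\tilde z_0).$$
By Lemma 2.2, short steps from $0$ stay within distance $1$ of $x^*$, and the values of $h$ at their starting points sum to at most $1/\varepsilon$. Averaging over $I$ gives
$$\mathbb E\,Q\le3.\tag{3.6}$$

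Fix a run that passes Step 1, and suppose that it has produced the levels $c_0,\dots,c_k$. For the analysis only, put $c_{k+1}=f^*$. Define
$$z_n=P_{S(c_n)}b,\qquad\rho_n=\|b-z_n\|,\qquad\gamma_n=\|\nabla f(z_n)\|\qquad(n\le k+1).$$
Let $\delta_n=c_n-c_{n+1}$ for $n\le k$, and let $\delta_{k+1}=0$. Lemma 2.2 gives $z_0=\tilde z_0$ and $\rho_0=D$. Also $\gamma_{k+1}=0$.

*Each round lowers the level.* Suppose that $n<k$ and $c_n\le f(0)$. Then $\gamma_n\le1$, because $f(0)-f^*\le1/2$. Since $\|\tilde z_n-z_n\|\le\eta$, the first move in Step 2 reaches a value at most
$$f(\tilde z_n)-\tfrac12\|\nabla f(\tilde z_n)\|^2\le c_n-\tfrac12\gamma_n^2+3\eta.$$
The short steps lower $f$ by at least a further $a\varepsilon/2$. By induction, the levels decrease and
$$\delta_n\ge\tfrac12\gamma_n^2+\tfrac14D^{-6}\qquad(n<k).\tag{3.7}$$
The inequality $\delta_n\ge\gamma_n^2/2$ also holds for $n=k$ and $n=k+1$.

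*There are few rounds.* The sets $S(c_n)$ are nested and contain $x^*$. So $s_n=\rho_{n+1}-\rho_n$ is nonnegative, and the projection inequality gives $\|z_{n+1}-z_n\|^2\le\rho_{n+1}^2-\rho_n^2$. Consequently,
$$\sum_{n=0}^k\|z_{n+1}-z_n\|^2\le Q,\qquad\sum_{n=0}^ks_n\le\frac Q{2D}.\tag{3.8}$$
Let $y$ be the point of the segment $[z_{n+1},b]$ at distance $\rho_n$ from $b$. Then $f(y)\ge c_n$, since otherwise $S(c_n)$ would contain a point closer to $b$. As $\|y-z_{n+1}\|=s_n$, we obtain
$$\delta_n\le\gamma_{n+1}s_n+\tfrac12s_n^2\le\tfrac14\gamma_{n+1}^2+\tfrac32s_n^2\le\tfrac12\delta_{n+1}+2s_n^2.$$
Take square roots, sum over $n\le k$, and use (3.8). The result is $\sum_{n\le k}\sqrt{\delta_n}\le3Q/D$. With (3.7), this gives
$$k\le6QD^2,\qquad\sum_{n=0}^k\gamma_n\le5Q/D.\tag{3.9}$$
In particular, the algorithm stops. Let $k$ now be its final number of completed executions of Step 2.

*The length.* In round $n$, Step 2 has length at most $\gamma_n+3a$. If that step is completed, then $\|u_{n+1}-z_n\|\le\gamma_n+4a$. Since $\rho_n\le\|b-x^*\|\le D+1$, the choice $B=D+6$ is admissible in Lemma 3.8. The round, complete or not, therefore has length
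$$O(\sqrt{\log K})\,\big(\gamma_n+a+\|z_{n+1}-z_n\|\big).$$
By (3.8), (3.9) and the Cauchy–Schwarz inequality, the sum over all rounds is
$$O(\sqrt{\log K})\Big(\frac QD+\frac{k+1}D+\sqrt{(k+1)Q}\Big)=O\big((1+Q)D\sqrt{\log K}\big).$$
Now take expectations and use (3.6). □

### 3.4. Length of Algorithm 3.4

**Theorem 3.10.** *Under (P), with $\mathcal H=\mathbb R^d$ and $d\ge2$, Algorithm 3.4 stops and has length $O(\sqrt{d\log d})$, independently of $K$.*

*Proof.* Consider an iteration that does not stop, and put $d_n=\|x_n-y_n\|$. By (2.2), (2.3) and Lipschitz continuity,
$$\varepsilon<\|v_n\|\le3d_n,\qquad\langle v_n,x_n-y_n\rangle\ge d_n^2,\qquad\langle v_n,x^*-y_n\rangle\le0.$$
Hence $x^*$ is an interior point of every $B_n$, and
$$\|x_{n+1}-x_n\|\ge d_n/6>\varepsilon/18.$$
Lemma 2.3 bounds $\sum\|x_{n+1}-x_n\|$ by $O(\sqrt{d\log d})$. So the algorithm stops at some index $N$.

The path $x_n,y_n,x_{n+1}$ has length at most $13\|x_{n+1}-x_n\|$. For the last move, $\|y_N-x^*\|\le\frac32\|x_N-x^*\|$ and $x_N\in B_0$, so $d_N=O(1)$. □

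## 4. Lower bounds for arbitrary methods

Friedman and Linial [8] obtained their lower bound for convex body chasing by revealing the faces of a cube one at a time. Here the method chooses what to evaluate, so the mapping itself must hide each sign until the method has moved in all the preceding coordinates. The arrangement resembles the chain constructions of oracle complexity [15], but it has to force movement even when evaluations are free.

Let $k\ge2$. Call a family $A_\sigma:\mathbb R^k\to\mathbb R^k$, $\sigma\in\{-1,1\}^k$, *locked* with positive constants $(a,L_0,\eta_0)$ if the following conditions hold.

**(L1)** $A_\sigma$ is $L_0$-Lipschitz and $A_\sigma(2a\sigma)=0$.

**(L2)** If $\sigma_jx_j\le a$, then $\|A_\sigma x\|\ge\eta_0$, and the answer at $x$ is the same for all sign vectors whose first $j$ entries agree with those of $\sigma$.

For gradient families, the answer includes the function value.

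**Lemma 4.1.** *Let $d\ge k$ and $K>2aL_0\sqrt k/\eta_0$. A locked family of monotone mappings, pseudomonotone gradients, or pseudomonotone mappings gives $\ell_X(K,d)\ge\sqrt k/4$ for $X=M$, $G$, or $P$, respectively.*

*Proof.* Take $C=\mathcal H$. Identify $\mathbb R^k$ with a subspace of $\mathcal H$, and compose each mapping with the orthogonal projection onto that subspace. This preserves all the stated properties. Before normalization we have $L=L_0$ and $R=2a\sqrt k$, so the required residual $LR/K$ is less than $\eta_0$.

Fix a seed for which the method succeeds on all $2^k$ problems, and choose $\sigma$ uniformly. Let $n_j$ be the first index $n$ such that $\sigma_i(q_n)_i>a$ for all $i\le j$. By (L2), these indices exist, and $0=n_0\le n_1\le\dots\le n_k\le N$.

At every point visited before time $n_j$, condition (L2) applies with some index at most $j$. By induction on time, changing $\sigma_{j+1},\dots,\sigma_k$ changes neither $n_j$ nor $q_{n_j}$. Hence, for $j<k$, we have $\sigma_{j+1}(q_{n_j})_{j+1}\le0$ with probability at least $1/2$. In that event $\|q_{n_{j+1}}-q_{n_j}\|>a$.

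The mean length is therefore at least $ka/2=R\sqrt k/4$. Average over the seed and select a worst $\sigma$. □

### 4.1. Monotone mappings

The first family uses local smoothing of a maximum, as in [10].

**Lemma 4.2.** *There is a locked family of gradients of convex functions with constants $(1,\,4,\,10^{-k}/\sqrt k)$.*

*Proof.* Define
$$g_\sigma(x)=\max\Big\{\|x\|_\infty-2,\ \max_{i\le k}10^{-i}(2-\sigma_ix_i)\Big\}.$$
This function is convex and $1$-Lipschitz. It vanishes at $2\sigma$, and $g_\sigma(x)\ge10^{-k}\|x-2\sigma\|_\infty$. Its Moreau envelope
$$f_\sigma(x)=\min_p\{g_\sigma(p)+2\|x-p\|^2\}$$
is convex, is minimized at $2\sigma$, and has a $4$-Lipschitz gradient. The minimizing point $p$ satisfies $\nabla f_\sigma(x)=4(x-p)\in\partial g_\sigma(p)$, so $\|x-p\|\le1/4$.

On $U=\{x:\sigma_jx_j<3/2\}$, the $j$th affine term exceeds $10^{-j}/2$. Let $i>j$. If $|x_i|\le3$, the $i$th term is at most $10^{-j}/2$. If $|x_i|>3$, it is at most $|x_i|-2$. Thus $g_\sigma$ does not depend on the later signs on $U$.

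If $\sigma_jx_j\le1$, then $U$ contains the closed ball of radius $1/4$ about $x$. So $f_\sigma(x)$ and $\nabla f_\sigma(x)$ do not depend on the later signs either. Moreover $p\ne2\sigma$, and convexity gives
$$\|\nabla f_\sigma(x)\|\ge\frac{g_\sigma(p)}{\|p-2\sigma\|}\ge\frac{10^{-k}}{\sqrt k}.\qquad\square$$

### 4.2. Pseudomonotone gradients

**Lemma 4.3.** *There is a locked family of pseudomonotone gradients with $a=1$, $L_0=O(k^2\log k)$ and $1/\eta_0=O(\log k)$.*

*Proof.* We first construct a switching function. Let $w=0$ on $(-\infty,0]$, let $w=1$ on $[1,\infty)$, and let
$$w'(s)=\frac{\cosh(\Lambda s(1-s))-1}{k}\qquad(0\le s\le1),$$
where $\Lambda>0$ is determined by $\int_0^1w'=1$. Integration over $[\frac14,\frac34]$ gives $\cosh(3\Lambda/16)\le1+2k$, so $\Lambda=O(\log k)$. The function $w$ is $C^2$, and
$$|w''|\le\Lambda(w'+1/k),\qquad0\le w'\le2\Lambda.\tag{4.1}$$
The second bound follows by integrating the first.

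Put $\psi(s)=(|s|-2)_+^2$ and $\varphi(s)=(2-s)_+^2$, and define
$$F(x,t)=\sum_{i=1}^k\big[\psi(x_i)+w(t-i+1)\varphi(\sigma_ix_i)\big]+\frac t{2k}-1.$$
The function $F$ is convex in $x$, and $F_t\ge1/(2k)$. Hence $F(x,t(x))=0$ defines a $C^1$ function $t(x)$ on $\mathbb R^k$. Put $f_\sigma=-t$. With $g=F_x$ and $V=F_t$ evaluated at $(x,t(x))$, we have $\nabla f_\sigma=g/V$. This gradient is locally Lipschitz and vanishes at $2\sigma$.

*Pseudomonotonicity.* Suppose that $\langle\nabla f_\sigma(y),x-y\rangle>0$. Convexity gives $F(x,t(y))>0$, so $t(x)<t(y)$. Then $F(y,t(x))<0$, and convexity gives $\langle\nabla f_\sigma(x),y-x\rangle<0$. This is (2.1).

*The Lipschitz constant.* Off the hyperplanes $x_i=\pm2$, implicit differentiation gives
$$\|\nabla^2f_\sigma\|\le\frac{\|F_{xx}\|}V+\frac{2\|F_{xt}\|\,\|g\|}{V^2}+\frac{|F_{tt}|\,\|g\|^2}{V^3}.\tag{4.2}$$
The first term is at most $8k$. The other two vanish if $t(x)\le0$.

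Abbreviate $w_i=w(t(x)-i+1)$, $\psi_i=\psi(x_i)$ and $\varphi_i=\varphi(\sigma_ix_i)$. Since $\psi$ is even and $\psi'$, $\varphi'$ never have opposite signs,
$$|g_i|=2\sqrt{\psi_i}+2w_i\sqrt{\varphi_i},\qquad\sum_i(\psi_i+w_i\varphi_i)=1-\frac{t(x)}{2k}.\tag{4.3}$$
If $t(x)>0$, it follows that $|x_i|\le3$, $\varphi_i\le25$ and $\|g\|^2\le8$. At most one switch is changing at any value of $t$. So (4.1) gives $\|F_{xt}\|\le20\Lambda$ and $|F_{tt}|\le50\Lambda V$. As $V\ge1/(2k)$, the right side of (4.2) is $O(k^2\log k)$. This proves (L1).

*Condition (L2).* If $\sigma_jx_j\le1$, then $F(x,j)>0$, so $t(x)<j$. For $t<j$, the function $F$ does not involve $\sigma_{j+1},\dots,\sigma_k$. Hence neither does the answer at $x$.

The sum in (4.3) is now at least $1/2$, and at most one weight $w_i$ lies strictly between $0$ and $1$. If such a weight exists and $w_i\varphi_i\ge1/4$, then $t(x)>0$ and
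$$\|g\|\ge2w_i\varphi_i/\sqrt{\varphi_i}\ge1/10.$$
Otherwise the remaining terms sum to at least $1/4$, and (4.3) gives $\|g\|\ge1$. In both cases $V\le1+50\Lambda$. So we may take $1/\eta_0=10(1+50\Lambda)$. □

### 4.3. Pseudomonotone mappings

**Lemma 4.4.** *There is a locked family of pseudomonotone mappings with constants $(1+\log k,\,3,\,1)$.*

*Proof.* Let $a=1+\log k$ and $\Sigma_0=0$. Define
$$e_i(x)=\exp(a-\sigma_ix_i),\qquad\Sigma_j=\sum_{i\le j}e_i,\qquad p_j=\min\{\Sigma_j,1\}-\min\{\Sigma_{j-1},1\}.$$
Thus the coordinates draw on one unit of mass in order, until it is exhausted. Note that $p_1>0$. Put
$$\chi=\min\{1,(1+\log\Sigma_k)_+\},\qquad A_\sigma x=-\chi(x)\,\frac{(\sigma_ip_i(x))_{i\le k}}{\|p(x)\|}.$$
At $2a\sigma$ we have $\log\Sigma_k=-1$, so $A_\sigma$ vanishes there. If $\sigma_jx_j\le a$, then $\Sigma_j\ge1$, $\chi=1$, and $p_i=0$ for $i>j$. This proves (L2).

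*The Lipschitz constant.* The mapping $p$ is locally Lipschitz, and it is smooth outside the null set where some $\Sigma_j$ equals $1$. At a point outside that set, let $m$ be the first index with $\Sigma_m>1$, or let $m=k+1$ if there is none. The derivative $p'v$ has components $-\sigma_ip_iv_i$ for $i<m$. If $m\le k$, its $m$th component is $\sum_{i<m}\sigma_ip_iv_i$, and its later components vanish. Hence $\|p'v\|\le\sqrt2\,\|p\|\,\|v\|$, so $p/\|p\|$ is $\sqrt2$-Lipschitz. Since $\chi$ is $1$-Lipschitz with values in $[0,1]$, condition (L1) follows.

*Pseudomonotonicity.* Write $p_i(x)=\omega_i(x)e_i(x)$. The weight vector $\omega(x)$ has the form $(1,\dots,1,\theta,0,\dots,0)$ with $\theta\in[0,1]$. Any two such vectors are comparable coordinatewise. The function $F_x(z)=\sum_i\omega_i(x)e_i(z)$ is convex and satisfies
$$F_x(x)=\min\{\Sigma_k(x),1\},\qquad A_\sigma x=\frac{\chi(x)}{\|p(x)\|}\nabla F_x(x).$$
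Suppose that $\langle A_\sigma y,x-y\rangle>0$. Then $\chi(y)>0$, and convexity gives
$$\Sigma_k(x)\ge F_y(x)>F_y(y)>\exp(-1).$$
Thus $\chi(x)>0$. By convexity of $F_x$, property (2.1) follows once we show that $F_x(y)<F_x(x)$.

If $\Sigma_k(y)<1$, then
$$F_x(y)\le\Sigma_k(y)<\min\{\Sigma_k(x),1\}=F_x(x).$$
If $\Sigma_k(y)\ge1$, then $F_y(x)>1=F_x(x)$. Comparability forces $\omega(y)\ge\omega(x)$ and $\omega(y)\ne\omega(x)$. Therefore $F_x(y)<F_y(y)=1=F_x(x)$. □

### 4.4. The least possible length

**Theorem 4.5.** *There are absolute positive constants $\kappa_1,\kappa_2,K_0$ such that, for $K\ge K_0$ and $2\le d\le\infty$,*
$$\kappa_1\min\{\sqrt{\log K},\sqrt d\}\le\ell_M(K,d)\le\kappa_2\min\{\sqrt{\log K},\sqrt{d\log d}\},$$
$$\kappa_1\min\Big\{\frac{K^{1/5}}{(\log K)^{2/5}},\sqrt d\Big\}\le\ell_G(K,d)\le\kappa_2\min\{K^{1/5}\sqrt{\log K},\sqrt{d\log d}\},$$
$$\kappa_1\min\Big\{\frac K{\log K},\sqrt d\Big\}\le\ell_P(K,d)\le\kappa_2\min\{K,\sqrt{d\log d}\}.$$
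*All lower bounds hold with $C=\mathcal H$, and the first holds already for gradients of convex functions.*

*Proof.* The upper bounds are Theorems 3.6, 3.7, 3.9 and 3.10, with any fixed admissible $\lambda$ and $\alpha$.

For the three families above, the threshold $2aL_0\sqrt k/\eta_0$ in Lemma 4.1 is, respectively,
$$8k\,10^k,\qquad O(k^{5/2}\log^2k),\qquad6\sqrt k\,(1+\log k).$$
Choose $k$ to be the smaller of $d$ and the integer part of a sufficiently small multiple of
$$\log K,\qquad(K/\log^2K)^{2/5},\qquad(K/\log K)^2,$$
respectively. For large $K$ we have $k\ge2$, and the threshold is less than $K$. Lemma 4.1 gives the lower bounds. □

## 5. Some further remarks

**Remark 5.1.** The mappings of Lemma 4.4 depend on finitely many coordinates, so they are sequentially weakly continuous. They therefore satisfy Conditions (A1)–(A3) of [18]. Under those conditions, no choice of inertia, relaxation, line search or memory can improve the dimension-free worst-case length of Algorithm 3.1 by more than a factor $O(\log K)$.

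**Remark 5.2.** For monotone problems, Theorems 3.6 and 3.7 show that Fejér monotonicity of the even iterates does not ensure a short path. They also show that a short path need not cost extra evaluations. Algorithm 3.2 has the optimal order of length, and its $O(K)$ evaluations match the dimension-free lower bound for deterministic methods [17].

**Remark 5.3.** In class (G), short steps alone give a deterministic method of length $O(K^{1/3})$. Indeed, if $N$ short steps are taken through $x_0,\dots,x_N$, then Lemma 2.2 gives $h(x_i)\ge\varepsilon\sqrt{N-i}$. Hence
$$1\ge\varepsilon\sum_{i<N}h(x_i)\ge\tfrac23\varepsilon^2N^{3/2},$$
so $\varepsilon N=O(K^{1/3})$. We do not know whether a deterministic method can attain the exponent $1/5$. The constrained gradient case and the logarithmic gaps in Theorem 4.5 are also left open.
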